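# Freezing as Natural Gradient: Least-Sensitive Masks for Zeroth-Order Fine-Tuning in a Random Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) fine-tuning trains a small fixed set of weights, often those with the largest diagonal Fisher information. We study how much any mask can gain when the weights are stored in a uniformly random orthonormal basis. We prove that the opposite rule, which keeps the $k$ *least* sensitive weights, acts as a full-matrix second-order method. Let $F$ be any nonscalar Fisher matrix and let $k$ be at most half the number of weights. For each fixed task with $n\le ck$ outputs, the masked tangent kernel is with high probability within an absolute constant factor of the suitably scaled kernel of the natural-gradient preconditioner $(F+\tau I)^{-1}$. The shift $\tau$ depends only on $F$ and $k$, and the mask reads only the diagonal of $F$.

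We then consider least squares in $d$ weights, with $\log d\le n\le cd$ and a nonzero Fisher spectrum whose lower half varies by a bounded factor. Here the mask with $O(n)$ entries is optimal, up to a constant, among all static per-weight learning rates for ZO-SGD. Every choice of rates with a large speedup must concentrate on a small fraction of the weights. The optimal speedup has order $(d/n)^{2/r}$ for a fixed number $r$ of equal, sufficiently large outlying eigenvalues, and order $\log^{\alpha-1}(d/n)$ for eigenvalues $i^{-\alpha}$ with $\alpha>1$.

## 1 Introduction

ZO optimization adapts a large language model (LLM) from loss values alone, at about the memory cost of inference [1]. Its weakness is the number of steps it needs. Curvature information can reduce that number [2], but a device that cannot afford backpropagation can hardly afford a curvature matrix.

**Sparsity as an accelerator.** Guo et al. [3] rank the weights by the diagonal of a pre-training Fisher matrix, train the top 0.1%, and quantize the rest. One mask serves many tasks and is on average more accurate than full ZO fine-tuning. They suggest that ZO methods need sparsity for intrinsic reasons. For a mask of density $\rho$ that captures a share $\gamma$ of the squared gradient, their convergence bound improves on the dense bound by the factor $\gamma/\rho$. This compares two upper bounds, so it does not tell us whether the sparse algorithm is faster. We therefore ask:

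*Can freezing weights make ZO fine-tuning faster by more than a constant factor? If it can, which weights should remain trainable, and what is the largest possible gain?*

**Our Approach: Keep the Least Sensitive Weights.** We answer these questions for weights stored in a random basis. This holds exactly, block by block, for rotation-symmetric networks trained by SGD from Gaussian initialization. It also idealizes rotation-based quantization.

A random basis looks like the worst case for a coordinate mask, because no coordinate is aligned with the curvature. However, a few coordinates are nearly orthogonal to the sharp directions by chance, and a small Fisher diagonal identifies them. We show that together these coordinates reproduce the damped inverse of the entire Fisher matrix.

**Summary of Contributions.**

- **Freezing implements natural gradient.** In a random basis, the least-sensitive mask of size $k\le m/2$ in a block of $m$ weights is comparable to a multiple of $(F+\tau I)^{-1}$ on each fixed subspace of dimension at most $ck$, with high probability. The constants do not depend on the spectrum, dimension or density (Theorem 1). The mask therefore transfers to any fixed downstream Jacobian with at most $ck$ rows (Corollary 1).
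- **The optimal static speedup.** For least squares with one randomly rotated block, we bound the rate of every static per-weight learning rate. The least-sensitive mask matches this bound when $\log d\le n\le cd$ and the lower half of the nonzero spectrum has bounded ratio (Theorem 2).
- **Sparsity is necessary.** Under the same conditions, a speedup $s$ forces 90% of the learning-rate mass onto $O(n+d/\sqrt s)$ weights. The speedup of a mask is $O(\rho/\gamma)$, the reciprocal of the factor above.

## 2 Background and Related Works

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $a\asymp b$ if $cb\le a\le Cb$, and $\preceq$ denotes the semidefinite order.

### 2.1 Zeroth-Order Optimization

**Definition 1 (ZO-SGD with covariance $\Sigma$).** Given a loss $f$, a constant step size $\eta>0$ and $\epsilon>0$, draw independent $z_t\sim\mathcal N(0,\Sigma)$ and set
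$$w_{t+1}=w_t-\eta\,\frac{f(w_t+\epsilon z_t)-f(w_t-\epsilon z_t)}{2\epsilon}\,z_t .$$

Full ZO fine-tuning [1] uses $\Sigma=I$. A static mask [3] uses a coordinate projection. A diagonal covariance with entries $p_j\ge0$ gives weight $j$ the effective learning rate $\eta p_j$. Taking $\Sigma\propto(F+\tau I)^{-1}$ gives the ZO form of damped natural gradient [2, 4].

For ZO-SGD, the trace of the curvature can replace the dimension in convergence bounds [1, 5]. Recent lower bounds under trace constraints appear in [6]. HiZOO [7] and CurvZO [8] adapt the perturbations using coordinatewise curvature signals.

### 2.2 Sparsity and Diagonal Preconditioning

Masks built from the largest Fisher entries go back to Sung et al. [9]. Other rules also work in experiments. These include random masks [10], small weights [11], and weights with low activation-aware scores [12].

The best diagonal scaling of a given linear system can be found by semidefinite programming [13, 14]. Spectral sparsification [15] then gives a *weighted* near-optimum on $O(n)$ coordinates. That route needs the whole Jacobian and does not give the size of the gain. Our mask is unweighted and uses only a diagonal, and we compute its gain.

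Sareen et al. [16] relate overparameterization to diagonal preconditioning, and note that the latter is effective when eigenvectors are nearly axis-aligned. The closest formula to ours that we know is due to Mutný et al. [17]. They obtain a damped inverse as the expectation of an inverted principal submatrix under determinantal sampling. Our rule inverts nothing and reads no off-diagonal entry. We know of no earlier result that identifies a thresholded Fisher diagonal with a full-matrix preconditioner.

## 3 Turning Sparsity into Second-Order Information

All proofs are in Appendix B.

### 3.1 A Large Fisher Share Rules Out a Large Speedup

Consider the linearized loss
$$f(w)=\tfrac12\|Jw-y\|^2,\qquad J\in\mathbb R^{n\times d},\quad \operatorname{rank}J=n. \tag{1}$$
Its Fisher matrix under unit Gaussian label noise is $F=J^\top J$. A covariance $\Sigma$ has *kernel* $K=J\Sigma J^\top$.

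**Definition 2 (Halving time).** The halving time $T$ of $\Sigma$ is the least $t$ for which some constant step size gives $\mathbb Ef(w_t)\le f(w_0)/2$ for every $y$. We write $T(p)$ for per-weight rates $p$, $T(S)$ for a mask $S$, and $T_{\rm full}$ for $\Sigma=I$.

The following form of the trace bound is standard.

**Lemma 1.** *With $Q=\operatorname{tr}K/\lambda_{\min}(K)$, we have $Q/8\le T\le4Q$.*

**Proposition 1.** *For (1), in any basis, a mask $S$ that holds a share $\gamma$ of $\operatorname{tr}F$ satisfies $T_{\rm full}/T(S)\le32/\gamma$.*

A mask holding half of the Fisher trace can thus save only a constant factor in steps. The step sizes tuned in [3] are consistent with this trace scaling. On Llama2-7B, the task-sensitive mask uses 1 to 5 times the dense step size, while the random mask uses 400 to 1000 times. A large speedup requires a mask with a small Fisher share.

### 3.2 The Least-Sensitive Mask Is a Damped Inverse Fisher Matrix

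A *block* is a vector of $m$ weights. It may be a row or column of a weight matrix, or the whole trainable vector.

**Definition 3 (Random basis).** A block $w\in\mathbb R^m$ is stored in a random basis if its stored coordinates are $\langle u_j,w\rangle$, where $(u_1,\dots,u_m)$ is a Haar orthogonal matrix. Fisher matrices and Jacobians are written in a reference basis and are independent of the $u_j$.

Suppose that an architecture is invariant under rotations of a hidden stream. An example is a transformer whose RMS normalizations have no per-channel gains. Gaussian initialization and SGD respect this symmetry, so applying an independent Haar rotation does not change the law of the checkpoint. Definition 3 then holds for every row that reads the stream and every column that writes to it. For such an architecture it can also be enforced after any training procedure by applying a Haar rotation. Quantizers use fast structured versions of this operation [18, 19].

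**Definition 4 (Least-sensitive mask).** The sensitivity of stored weight $j$ is $\phi_j=u_j^\top Fu_j$. The mask $S_k$ consists of the $k$ weights with the smallest $\phi_j$, with ties broken arbitrarily. A mask $S$ has covariance $\Pi_S=\sum_{j\in S}u_ju_j^\top$.

For $\tau>-\lambda_{\min}(F)$, put
$$P_\tau=\frac{(F+\tau I)^{-1}}{\operatorname{tr}(F+\tau I)^{-1}}.$$

**Theorem 1 (Freezing implements natural gradient).** *There are absolute constants $A,C_0,c>0$ with the following property. Let a block of $m$ weights be stored in a random basis. Let $F\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, not all equal, and let $C_0\le k\le m/2$.*

*There is $\tau>-\lambda_m$, depending only on $F$ and $k$, such that for each fixed subspace $E$ of dimension at most $k/C_0$, with probability at least $1-e^{-ck}$,*
$$\frac kA\,v^\top P_\tau v\;\le\;v^\top\Pi_{S_k}v\;\le\;Ak\,v^\top P_\tau v\qquad\text{for all }v\in E. \tag{2}$$

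*If $\operatorname{rank}F\le m/2$, then (2) holds with $A=3$, the damping $\tau$ is positive, and*
$$\det\Big(I+\frac{4F}{\tau}\Big)\ge\Big(\frac m{3k}\Big)^2,\qquad \tau\ge c\,\lambda_N\Big(\frac km\Big)^{2/N}\quad(1\le N\le m). \tag{3}$$

The rank condition holds for an empirical Fisher matrix built from at most $m/2$ calibration examples. For nonsingular $F$, the shift $\tau$ may be negative.

The first inequality in (3) bounds the damping from above. For a fixed nonzero spectrum it forces $\tau\to0$ as the density tends to zero. The second shows that only $O(\log(m/k))$ eigendirections can be damped by more than a constant factor.

The result is suggested by the Gibbs conditioning heuristic. Conditioning a Gaussian vector on a small value of $x^\top Fx$ should resemble tilting its law by $e^{-x^\top Fx/(2\tau)}$, which gives covariance $(I+F/\tau)^{-1}$. That heuristic is asymptotic and concerns sums of many small terms, whereas here a few eigenvalues may dominate. We instead express each conditional variance as a ray integral of one log-concave function of two variables. A theorem of Ball [20] makes the reciprocal of this integral a norm, and its triangle inequality produces the term $\lambda+\tau$.

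### 3.3 Transferability from Pre-Training to Downstream Tasks

Theorem 1 assumes no relation between $F$ and $E$. We may take $F$ from pre-training and $E$ from a task that the mask has never seen.

**Corollary 1 (Transfer).** *Let a network have $L$ trainable blocks of size $m$, each stored in a random basis. The bases may coincide. Let $F_\ell$ be nonscalar pre-training Fisher blocks, and keep the $k$ least sensitive weights in each block. Let $P_\ell$ be the matrix given by Theorem 1 for block $\ell$.*

*Fix any downstream Jacobian $J=[J_1,\dots,J_L]$ with $n$ rows, where $C_0n\le k\le m/2$. With probability at least $1-Le^{-ck}$, the masked kernel $K_S$ satisfies*
$$\frac kA\sum_\ell J_\ell P_\ell J_\ell^\top\;\preceq\;K_S\;\preceq\;Ak\sum_\ell J_\ell P_\ell J_\ell^\top .$$

The sum is the kernel of block-diagonal natural gradient, with its own damping and scale in each block. Suppose that the loss is any function of $Jw$. Then the law of the ZO-SGD outputs $Jw_t$ depends on $\Sigma$ only through $J\Sigma J^\top$, so the corollary compares the quantity that determines training.

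No linearization is needed when one layer is trained on $n$ fixed input vectors. The loss sees each row only through its inner products with those inputs, however nonlinear the later layers are. Theorem 1 applies to each row with $E$ equal to their span.

### 3.4 The Optimal Convergence Rate

We return to (1), with the whole trainable vector as one block in a random basis. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the nonzero eigenvalues of $F=J^\top J$. The mask is computed from this $F$, so it does not depend on the labels.

Let $q(\rho)$ be the $\rho$-quantile of $d\,u^\top Fu$ for a uniform unit vector $u$. Define
$$T_*=n+\frac{q(n/d)}{\lambda_n},\qquad \kappa=\frac{\lambda_{\lceil n/2\rceil}}{\lambda_n}.$$
For comparison, Lemma 1 gives $T_{\rm full}\asymp\operatorname{tr}F/\lambda_n$.

**Theorem 2 (Optimality and necessity of sparsity).** *In this setting, let $\log d\le n\le cd$ and $k=\lceil C_0n\rceil$. With probability at least $1-Ce^{-cn}$, the following statements hold simultaneously for all nonzero $p\in[0,\infty)^d$, including those chosen with knowledge of $J$ and the basis.*

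*(a) The least-sensitive mask satisfies $T(S_k)\le CT_*$.*

*(b) Every choice of rates satisfies $T(p)\ge cT_*/\kappa$.*

*(c) The speedup obeys*
$$\frac{T_{\rm full}}{T(p)}\le C\kappa\,\frac{\frac1d\sum_j\phi_j}{\sum_jp_j\phi_j\big/\sum_jp_j}.$$
*For a mask of density $\rho$ and Fisher share $\gamma$, the right side is $C\kappa\rho/\gamma$.*

*(d) If $T(p)\le T_{\rm full}/s$, then at least 90% of $\sum_jp_j$ lies on a set of at most $C(n+d\sqrt{\kappa/s})$ least sensitive weights.*

For bounded $\kappa$, parts (a) and (b) determine the best static rate up to constants. Full ZO pays for the mean of the Fisher diagonal. The optimal method pays for its $(n/d)$-quantile, plus the $n$ steps that any covariance needs. By (c), a mask of the most sensitive weights gains at most $C\kappa$ at any density. Part (d) proves, in this model, the need for sparsity suggested in [3].

With several blocks we obtain a speedup guarantee, but we do not prove optimality.

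**Corollary 2.** *In Corollary 1, use the loss (1) and take $F_\ell=J_\ell^\top J_\ell\neq0$. Put $\rho=k/m$ and let $\gamma$ be the mask's Fisher share. Form $J^\circ$ by setting the $\lceil\log(1/\rho)\rceil$ largest singular values of each $J_\ell$ to zero. With probability at least $1-Le^{-ck}$,*
$$\frac{T_{\rm full}}{T(S)}\ge c\,\frac\rho\gamma\cdot\frac{\lambda_{\min}(J^\circ J^{\circ\top})}{\lambda_{\min}(JJ^\top)} .$$

### 3.5 On-Device Use and Scope

The results suggest a variant of the workflow in [3]. The server rotates the model, computes the Fisher diagonal, keeps the least sensitive weights in high precision, and quantizes the rest. The device runs plain sparse ZO-SGD and stores no curvature information.

We have not tested this variant, and the analysis has three limits.

- Unrotated checkpoints trained with Adam need not satisfy Definition 3. Our results therefore do not contradict the experiments in [3].
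- Each block must be wider than a constant multiple of the task dimension $n$.
- The rate bounds concern least-squares training loss with static learning rates. They do not cover momentum, changing masks, quantization error or test accuracy.

## 4 Worked Examples

We evaluate Theorem 2 on two families of spectra. Both have bounded $\kappa$, so $T_*$ is the order of both the optimal halving time and that of $S_k$. The calculations are in Appendix B.7.

### 4.1 RQ1: Can Freezing Give a Polynomial Speedup?

Let $r$ eigenvalues equal $\Lambda\ge1$ and let the other $n-r$ equal 1, where $r<\lceil n/2\rceil$. With constants depending on $r$,
$$T_{\rm full}\asymp n+\Lambda,\qquad T_*\asymp n+\Lambda(n/d)^{2/r}. \tag{4}$$
When $\Lambda\ge n(d/n)^{2/r}$, the speedup has order $(d/n)^{2/r}$. For smaller $\Lambda$, the mask needs $O(n)$ steps, which matches the best full-matrix covariance. The case $r=1$ shows that the square root in Theorem 2(d) has the right order at speedup $s\asymp(d/n)^2$.

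### 4.2 RQ2: What Happens without a Spectral Gap?

Let $\lambda_i=i^{-\alpha}$ with $\alpha>1$. With constants depending on $\alpha$,
$$T_{\rm full}\asymp n^\alpha,\qquad T_*\asymp\frac{n^\alpha}{\log^{\alpha-1}(d/n)}. \tag{5}$$
The gain is unbounded but polylogarithmic, and no static per-weight rates improve its order.

## 5 Conclusion

In a random basis, freezing all but the least sensitive weights applies a damped inverse Fisher matrix, up to constants, to each fixed low-dimensional task. For least squares under the conditions of Theorem 2 with bounded $\kappa$, this is the best static diagonal method up to a constant, and large speedups require concentration on few weights. It remains open whether fast structured rotations give the same guarantee, and which mask is optimal when many blocks interact.

# Appendix

Appendix A lists the notation. Appendix B states the cited tools and proves all results.

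## A Notations

| Symbol | Meaning |
|---|---|
| $d,\ m,\ n,\ k$ | number of weights, block size, task dimension, mask size per block |
| $u_j,\ \phi_j$ | stored basis vector and its sensitivity $u_j^\top Fu_j$ |
| $u,\ g$ | uniform unit vector and standard Gaussian vector in $\mathbb R^m$ |
| $\Pi_S,\ P_\tau$ | mask projection and normalized damped inverse of $F$ |
| $q(\rho)$ | $\rho$-quantile of $m\,u^\top Fu$ |
| $T,\ Q$ | halving time and $\operatorname{tr}K/\lambda_{\min}(K)$ |

## B Proofs

### B.1 Tools

**Prékopa [21].** Marginals of log-concave functions are log-concave.

**Ball [20].** If $V:\mathbb R^2\to[0,\infty)$ is even and log-concave with $0<\int V<\infty$, then $x\mapsto\big(\int_0^\infty V(sx)\,ds\big)^{-1}$ is a norm.

**Latała [22].** If $\mu$ is a log-concave probability measure and $B$ is a symmetric convex set with $\mu(B)\le1/2$, then $\mu(sB)\le Cs\,\mu(B)$ for $0\le s\le1$.

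**Brascamp–Lieb inequality for rotations ([23], extending [24]).** For a Haar basis and an even measurable $\psi\ge0$ on the sphere,
$$\mathbb E\prod_{j=1}^m\psi(u_j)\le\big(\mathbb E\,\psi(u)^2\big)^{m/2}. \tag{6}$$

We recall its proof. By evenness we may work on $SO(m)$, and by approximation we may take $\psi$ smooth and positive. Let $D_{ab}$ generate rotations of columns $a$ and $b$, and put $\Delta=\sum_{a<b}D_{ab}^2$. The function $h_j=\log e^{s\Delta}[\psi(u_j)^2]$ depends only on column $j$. Each $D_{ab}$ therefore acts nontrivially on at most two of the $h_j$, which gives $|\nabla\sum_jh_j|^2\le2\sum_j|\nabla h_j|^2$. Integration by parts yields
$$\frac d{ds}\mathbb Ee^{\sum h_j/2}=\mathbb E\,e^{\sum h_j/2}\Big(\tfrac12\sum_j|\nabla h_j|^2-\tfrac14\Big|\nabla\sum_jh_j\Big|^2\Big)\ge0 .$$
Comparing $s=0$ with $s\to\infty$ proves (6).

**Standard facts about the sphere.**

- The first $m-2$ coordinates of $u$ are uniform in the unit ball. The first $m-1$ have density proportional to $(1-\|x\|^2)^{-1/2}$.
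- The squared projection of $u$ on a subspace of dimension at most $n$ exceeds $Cn/m$ with probability at most $e^{-2n}$.
- We have $g=\|g\|u$ with independent factors. Also $\Pr(\|g\|^2\le2m)\ge1/2$ and $\Pr(\|g\|^2<m/2)\le e^{-m/16}\le6/m$.
- If $F$ is nonscalar, the law of $u^\top Fu$ has no atoms.

### B.2 Small-Ball Estimates

**Lemma 2.** *Let $F\succeq0$ have eigenvalues $\lambda_i$, and put $Z=m\,u^\top Fu$. For $x,z>0$,*
$$\Pr(Z\le z)\le2e^{z/x}\prod_i(1+\lambda_i/x)^{-1/2}, \tag{7}$$
$$\Pr\Big(Z\le4\sum_i\min(\lambda_i,x)\Big)\ge\frac12\prod_{\lambda_i>x}\Big(\frac12\sqrt{x/\lambda_i}\Big)-e^{-m/16}. \tag{8}$$
*If $1\le\operatorname{rank}F\le m-2$ and $0<\rho'\le\rho\le1/2$, then*
$$q(\rho')\ge c\,(\rho'/\rho)^2q(\rho). \tag{9}$$

*Proof.* Diagonalize $F$ and put $G=\sum_i\lambda_ig_i^2=Z\|g\|^2/m$. Then
$$\tfrac12\Pr(Z\le z)\le\Pr(G\le2z)\le e^{z/x}\,\mathbb Ee^{-G/(2x)},$$
which is (7).

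For each $\lambda_i>x$, the event $\lambda_ig_i^2\le x$ has probability at least $\frac12\sqrt{x/\lambda_i}$. Independently, the sum of the remaining terms is at most twice its mean with probability at least $1/2$. Since $Z\le2G$ unless $\|g\|^2<m/2$, we obtain (8).

For (9), place the range of $F$ in the first $m-2$ coordinates. Latała's theorem for the uniform law on the ball gives $\Pr(Z\le s^2q(\rho))\le Cs\rho$. Take $s=\rho'/(2C\rho)$. ∎

### B.3 A Direction Conditioned on Low Sensitivity

**Lemma 3.** *Let $m\ge4$ and let $F\succeq0$ be nonscalar. Let $B=\{u^\top Fu\le\theta\}$ have probability $\rho\in(0,1)$, and put $M=\mathbb E[uu^\top\mid B]$. There is $\tau>-\lambda_m$ such that, for every $v$ and every integer $h\ge1$,*
$$M\succeq cP_\tau,\qquad \mathbb E[\langle v,u\rangle^{2h}\mid B]\le(Ch\,v^\top P_\tau v)^h. \tag{10}$$
*If $\operatorname{rank}F\le m/2$, then $\tau>0$ and, for $1\le N\le m$,*
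$$\tfrac12P_\tau\preceq M\preceq2P_\tau,\qquad \det(I+4F/\tau)^{-1/2}\le2\rho+e^{-m/16},\qquad \tau\ge c\lambda_N\rho^{2/N}. \tag{11}$$

*Proof.* Take $F$ diagonal. The conditional law is invariant under changes of sign of the coordinates, so $M$ is diagonal. In Steps 1–3 we assume only that $\lambda_{m-1}=\lambda_m=0$. Then $\theta>0$.

**Step 1: a moment identity.** Define
$$V(a,b)=\frac{\operatorname{vol}\{x\in\mathbb R^{m-2}:\ \|x\|^2+|a|\le1,\ \ \sum_j\lambda_jx_j^2+|b|\le\theta\}}{\rho\cdot\operatorname{vol}\{x\in\mathbb R^{m-2}:\|x\|\le1\}}.$$
The constraints are jointly convex in $(x,a,b)$, so $V$ is log-concave by Prékopa's theorem. It is even, compactly supported, positive near the origin, and nonincreasing in $|a|$ and $|b|$. For $0\le a<1$ and $b\ge0$, rescaling gives
$$V(a,b)=\rho^{-1}(1-a)^{m/2-1}\Pr\big((1-a)\,u^\top Fu+b\le\theta\big). \tag{12}$$
In particular, $V(0,0)=1$.

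Let $h_1+\dots+h_m=h$, and let the list $j_1,\dots,j_h$ contain each $j$ exactly $h_j$ times. We claim that
$$\mathbb E\Big[\prod_ju_j^{2h_j}\,\Big|\,B\Big]=2^{-h}\prod_j(2h_j-1)!!\int_{\mathbb R_+^h}V\Big(\sum_ls_l,\ \sum_l\lambda_{j_l}s_l\Big)\,ds. \tag{13}$$
This is a version of the classical size-biasing identity for Dirichlet laws.

To prove it, note that $y=(u_j^2)_j$ has density proportional to $\prod_jy_j^{-1/2}$ on the simplex. By induction on $i$,
$$y^{i-1/2}=2^{-i}(2i-1)!!\int_{s\in\mathbb R_+^i,\ \sum s_l<y}\Big(y-\sum_ls_l\Big)^{-1/2}ds .$$
Apply this to each coordinate and substitute $y_j'=y_j-\sum_{l:j_l=j}s_l$. For fixed $s$, the vector $y'$ ranges over the simplex of total mass $1-a$, where $a=\sum_ls_l$. Rescaling that simplex contributes the factor $(1-a)^{m/2-1}$. The event $B$ becomes the event in (12) with $b=\sum_l\lambda_{j_l}s_l$. This proves (13).

**Step 2: second moments.** Put
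$$\mu_1=\int_0^\infty V(s,0)\,ds,\qquad \mu_2=\int_0^\infty V(0,s)\,ds,\qquad \tau=\frac{\mu_2}{\mu_1},$$
$$\sigma_j=\Big(\frac1{\mu_1}+\frac{\lambda_j}{\mu_2}\Big)^{-1}=\frac{\mu_2}{\lambda_j+\tau}.$$
By (13), $M_{jj}=\frac12\int_0^\infty V(s,\lambda_js)\,ds$. Monotonicity of $V$ gives
$$M_{jj}\le\tfrac12\min(\mu_1,\ \mu_2/\lambda_j)\le\sigma_j. \tag{14}$$
Let $\|\cdot\|_V$ be the norm in Ball's theorem. Its triangle inequality gives
$$\frac1{2M_{jj}}=\|(1,\lambda_j)\|_V\le\|(1,0)\|_V+\lambda_j\|(0,1)\|_V=\frac1{\sigma_j}.$$
Thus $\sigma_j/2\le M_{jj}\le\sigma_j$. Since $\operatorname{tr}M=1$, we have $1\le\sum_j\sigma_j\le2$. As $P_\tau=\operatorname{diag}(\sigma_j)/\sum_j\sigma_j$, it follows that $\frac12P_\tau\preceq M\preceq2P_\tau$.

**Step 3: higher moments.** Suppose that $G$ is nonincreasing and log-concave on $[0,\infty)$, with $G(0)=1$ and integral $\mu$. Then
$$G(s)\le e^{1-s/\mu}. \tag{15}$$
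Indeed, if $s>0$ and $G(s)=e^{-y}>0$, log-concavity gives $\mu\ge\int_0^se^{-yx/s}dx\ge s/(1+y)$.

For $a,b\ge0$ we therefore have
$$V(a,b)\le\sqrt{V(a,0)V(0,b)}\le e\cdot\exp\Big(-\frac a{2\mu_1}-\frac b{2\mu_2}\Big).$$
Substitution bounds (13) by $e\prod_j(2h_j-1)!!\,\sigma_j^{h_j}$. This is $e$ times the corresponding moment of $\mathcal N(0,\operatorname{diag}\sigma_j)$. In the expansion of $\langle v,u\rangle^{2h}$, only even monomials have nonzero expectation, and their coefficients are nonnegative. Hence
$$\mathbb E[\langle v,u\rangle^{2h}\mid B]\le e\,(2h-1)!!\,\Big(\sum_j\sigma_jv_j^2\Big)^h. \tag{16}$$
Since $(2h-1)!!\le h^h$, this proves (10) when $F$ has two zero eigenvalues.

**Step 4: the damping.** Assume $\operatorname{rank}F\le m/2$. The distribution function $H(z)=\Pr(u^\top Fu\le z)$ is log-concave by Prékopa's theorem, and $V(0,s)=H(\theta-s)/\rho$ for $s\ge0$.

Let $\xi\ge0$ be a supergradient of $\log H$ at $\theta$, so that $H(z)\le\rho e^{\xi(z-\theta)}$. Integrating over $z\le\theta$ shows that $\xi\le1/\mu_2$. Hence $H(z)\le\rho e^{z/\mu_2}$ for $z\ge0$, and
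$$\mathbb Ee^{-2u^\top Fu/\mu_2}=\frac2{\mu_2}\int_0^\infty e^{-2z/\mu_2}H(z)\,dz\le2\rho .$$
Summing (14) gives $\mu_1\ge2/m$, so $m/\tau\ge2/\mu_2$. Therefore
$$\det(I+4F/\tau)^{-1/2}=\mathbb Ee^{-2g^\top Fg/\tau}\le\mathbb Ee^{-m\,u^\top Fu/\tau}+e^{-m/16}\le2\rho+e^{-m/16}.$$

For the last inequality in (11), we may assume $\lambda_N>0$. At least $m/2$ diagonal entries of $M$ equal $\mu_1/2$, so $\mu_1\le4/m$. For $j\le N$, this gives $M_{jj}\le\sigma_j\le4\tau/(m\lambda_N)$. Put $x=8\tau/\lambda_N$. Apply Markov's inequality conditionally on $B$, and then apply (7) to the projection on the first $N$ coordinates:
$$\frac\rho2\le\Pr\Big(m\sum_{j\le N}u_j^2\le Nx\Big)\le2e^Nx^{N/2}.$$
Rearranging gives $\tau\ge c\lambda_N\rho^{2/N}$.

**Step 5: general $F$.** Subtracting $\lambda_mI$ only shifts $\theta$ and $\tau$, so assume $\lambda_m=0$. Apply Steps 1–3 to $F\oplus0$ in dimension $m+1$, with the same threshold. Write the conditioned vector as $(x,y_1,y_2)$ with $x\in\mathbb R^{m-1}$, and put
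$$U=1-\|x\|^2=y_1^2+y_2^2 .$$
Then $x$ is uniform on the part of the unit ball where $\sum_j\lambda_jx_j^2\le\theta$. Also $\Pr(U\ge s)=V(s,0)$ and $\mathbb EU=\mu_1=\sigma_m=\sigma_{m+1}$.

By the density formula in B.1, the law of $u$ given $B$ is the law of $(x,\pm\sqrt U)$, with an independent uniform sign, reweighted by
$$W=U^{-1/2}\big/\,\mathbb EU^{-1/2}.$$

We show that this reweighting costs only constants. By (15), $\mathbb EU^2\le2e\mu_1^2$. The Paley–Zygmund inequality gives $V(\mu_1/2,0)\ge1/(8e)$. Log-concavity then gives $V(s,0)\ge(8e)^{-2s/\mu_1}$ for $0\le s\le\mu_1/2$. Thus $\Pr(U<s)\le Cs/\mu_1$ for all $s>0$.

It follows that $\mathbb EU^{-3/4}\le C\mu_1^{-3/4}$ and, using Jensen's inequality for the lower bound, that $\mathbb EU^{-1/2}\asymp\mu_1^{-1/2}$. Consequently
$$\|W\|_{3/2}\le C,\qquad \mathbb EW^{-1}\le C .$$

Hölder's inequality, (16) at order $3h$, and $\sqrt U\le|y_1|+|y_2|$ now give
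$$\mathbb E[\langle v,u\rangle^{2h}\mid B]\le\Big(Ch\sum_{j\le m}\sigma_jv_j^2\Big)^h .$$
For the lower bound, let $X=|x_j|$ if $j<m$ and $X=\sqrt U$ if $j=m$. In both cases $\mathbb EX^2\ge\sigma_j/2$ and $\mathbb EX^4\le C\sigma_j^2$. The Cauchy–Schwarz and Hölder inequalities yield
$$M_{jj}=\mathbb E[WX^2]\ge\frac{(\mathbb EX)^2}{\mathbb EW^{-1}}\ge c\,\frac{(\mathbb EX^2)^3}{\mathbb EX^4}\ge c\sigma_j .$$
Finally, $\sum_{j\le m}\sigma_j\in[1/2,2]$ because $\sigma_{m+1}=\sigma_m$. This proves (10). ∎

### B.4 Proof of Theorem 1 and Corollary 1

**Lemma 4.** *Let $\varphi\ge0$ be an even function on the sphere. Suppose that $\mathbb E\varphi(u)^h\le\rho(Ch)^h$ for every integer $h\ge1$. For $0<\delta\le1$,*
$$\Pr\Big(\Big|\sum_j\varphi(u_j)-m\,\mathbb E\varphi\Big|>\delta\rho m\Big)\le2e^{-c\delta^2\rho m}.$$

*Proof.* For $|s|\le c$, expanding the exponential gives
$$\mathbb Ee^{2s(\varphi-\mathbb E\varphi)}\le\exp\Big(\sum_{h\ge2}\frac{(2|s|)^h\,\mathbb E\varphi^h}{h!}\Big)\le e^{C\rho s^2}.$$
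By (6), the centered sum has moment generating function at most $e^{C\rho ms^2}$ in this range. Apply Chernoff's bound with $s=\pm c\delta$. ∎

*Proof of Theorem 1.* Fix a small absolute constant $\delta\le1/4$. Choose sublevel sets $B_-\subset B_+$ of $u^\top Fu$ with probabilities $\rho_\pm=(1\pm\delta)k/m$. Take $\tau$ and $M$ from Lemma 3 applied to $B_+$. They depend only on $F$ and $k$.

Let $S_\pm=\{j:u_j\in B_\pm\}$. Lemma 4, applied to indicator functions, gives $|S_-|\le k\le|S_+|$ with probability at least $1-4e^{-ck}$. On this event,
$$\Pi_{S_-}\preceq\Pi_{S_k}\preceq\Pi_{S_+}.$$

Fix $v$ with $v^\top P_\tau v=1$, and put $\varphi_\pm(u)=\langle v,u\rangle^2\mathbf 1_{B_\pm}(u)$. By (10), both functions satisfy the hypothesis of Lemma 4 with $\rho=\rho_+$. Their means obey
$$m\,\mathbb E\varphi_+=(1+\delta)k\,v^\top Mv,$$
$$0\le m\,\mathbb E(\varphi_+-\varphi_-)\le m\sqrt{(\rho_+-\rho_-)\,\mathbb E\varphi_+^2}\le C\sqrt\delta\,k .$$
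By Lemma 4, each of $v^\top\Pi_{S_\pm}v$ is within $2\delta k$ of its mean, except with probability $2e^{-c\delta^2k}$.

Take a $1/4$-net of the unit sphere of $E$ in the norm defined by $P_\tau$, with at most $9^{\dim E}$ points. The absolute value of a quadratic form on that sphere is at most twice its maximum on the net. A union bound therefore gives
$$\big|k^{-1}v^\top\Pi_{S_k}v-v^\top Mv\big|\le C\sqrt\delta$$
for all $v\in E$ with $v^\top P_\tau v=1$. The failure probability is at most $4(1+9^{\dim E})e^{-c\delta^2k}$.

By Lemma 3, $v^\top Mv$ lies in $[c,C]$, and it lies in $[1/2,2]$ when $\operatorname{rank}F\le m/2$. First choose $\delta$ small enough to obtain (2), with $A=3$ in the latter case. Then choose $C_0\ge12$ large enough to bound the failure probability by $e^{-ck}$.

Finally, $\rho_+\ge k/m$ and $2\rho_++e^{-m/16}\le(2.5k+6)/m\le3k/m$. Thus (11) implies (3). ∎

*Proof of Corollary 1.* Apply Theorem 1 to block $\ell$ with $E$ equal to the row space of $J_\ell$. Take a union bound over the blocks, set $v=J_\ell^\top x$, and sum over $\ell$. ∎

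### B.5 Proof of Lemma 1 and Proposition 1

For (1), the central difference is exact. The residual $r_t=Jw_t-y$ follows
$$r_{t+1}=r_t-\eta\langle r_t,\zeta_t\rangle\zeta_t,\qquad \zeta_t\sim\mathcal N(0,K).$$
Gaussian moment formulas give $\mathbb Er_t=(I-\eta K)^tr_0$ and
$$\mathbb E\big[\|r_{t+1}\|^2\mid r_t\big]=\|r_t\|^2-\eta(2-\eta\operatorname{tr}K)\,r_t^\top Kr_t+2\eta^2r_t^\top K^2r_t. \tag{17}$$
If $K$ is singular, a residual in its null space never changes, and $T=Q=\infty$. Assume that $K$ is invertible.

With $\eta=1/(3\operatorname{tr}K)$, the right side of (17) is at most $(1-1/(3Q))\|r_t\|^2$. Hence $T\le\lceil3Q\log2\rceil\le4Q$.

Conversely, (17) shows that the expected loss cannot decrease unless $\eta\operatorname{tr}K<2$. The lower bound is trivial for $Q\le8$, so assume $Q>8$. Choose $r_0$ along a bottom eigenvector of $K$. Then
$$\mathbb E\|r_t\|^2\ge\|\mathbb Er_t\|^2\ge(1-2/Q)^{2t}\|r_0\|^2\ge(1-4t/Q)\|r_0\|^2 .$$
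Halving therefore needs $t\ge Q/8$. This proves Lemma 1.

For Proposition 1, the masked kernel satisfies $K_S\preceq JJ^\top$ and $\operatorname{tr}K_S=\gamma\operatorname{tr}F$. Thus $Q(S)\ge\gamma Q_{\rm full}$, and Lemma 1 gives the claim. ∎

### B.6 Proof of Theorem 2 and Corollary 2

Choose the constant in $n\le cd$ so that $k\le d/4$. The rates $p$ have kernel
$$K_p=\sum_jp_j(Ju_j)(Ju_j)^\top,\qquad \operatorname{tr}K_p=\sum_jp_j\phi_j .$$
By Lemma 1 it suffices to estimate $Q$.

**Part (a).** Apply Theorem 1 to the row space of $J$. The matrix $JP_\tau J^\top$ has eigenvalues proportional to $\lambda_i/(\lambda_i+\tau)$. Put $d_\tau=\sum_{i\le n}\lambda_i/(\lambda_i+\tau)\le n$. Then
$$Q(S_k)\le9d_\tau(1+\tau/\lambda_n)\le9n+9\tau d_\tau/\lambda_n .$$
We have $\operatorname{tr}(F+\tau I)^{-1}\le d/\tau$. Together with (11) and (9), this gives
$$\tau d_\tau\le d\operatorname{tr}(FP_\tau)\le2d\,\mathbb E[u^\top Fu\mid B_+]\le2q(2k/d)\le Cq(n/d).$$
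This proves (a).

**Two events that do not depend on $p$.** Put $\beta=\lambda_{\lceil n/2\rceil}$. Let $R\subset\mathbb R^n$ be spanned by the left singular vectors of $J$ with index at least $\lceil n/2\rceil$, so that $\dim R\ge n/2$. The projection bound in B.1 and $d\le e^n$ show that, with probability at least $1-e^{-n}$,
$$\|\operatorname{proj}_RJu_j\|^2\le C\beta n/d\qquad\text{for every }j. \tag{18}$$
Next, apply Lemma 4 at each level $\rho_i=2^in/(8d)<1$, for $i\ge0$. With probability at least $1-Ce^{-cn}$,
$$\#\{j:d\phi_j\le q(\rho_i)\}\le2\rho_id\qquad\text{for every such }i. \tag{19}$$
We assume (18) and (19) from now on.

**Part (b).** Let $X=\{j:d\phi_j\le q(\rho_0)\}$, so that $|X|\le n/4$. The subspace $R'\subset R$ orthogonal to all $Ju_j$ with $j\in X$ has dimension at least $n/4$. Taking the trace of $K_p$ on $R'$ gives
$$\frac n4\lambda_{\min}(K_p)\le\frac{C\beta n}d\sum_{j\notin X}p_j\le\frac{C\beta n}{q(\rho_0)}\operatorname{tr}K_p .$$
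By (9), $Q(p)\ge c\,q(n/d)/\beta$. Every $n\times n$ kernel also has $Q\ge n$. These two bounds prove (b).

**Part (c).** Taking the trace on all of $R$ gives $\lambda_{\min}(K_p)\le(C\beta/d)\sum_jp_j$. Hence
$$Q(p)\ge\frac{d}{C\beta}\cdot\frac{\sum_jp_j\phi_j}{\sum_jp_j}.$$
Compare this with $Q_{\rm full}=\sum_j\phi_j/\lambda_n$.

**Part (d).** By (c), the $p$-weighted mean of $d\phi_j$ is at most $C\kappa\operatorname{tr}F/s$. Markov's inequality places at least 90% of the mass of $p$ on
$$Y=\{j:d\phi_j\le z\},\qquad z=10C\kappa\operatorname{tr}F/s .$$
Apply (7) with $x=z$ and use $\prod_i(1+\lambda_i/z)\ge\operatorname{tr}F/z$. This gives
$$\pi:=\Pr(d\,u^\top Fu\le z)\le C\sqrt{\kappa/s}.$$
Take the least $i\ge0$ with $2^in/(8d)>\pi$. If this level is below 1, use (19). Otherwise use $|Y|\le d$. In both cases $|Y|\le C(n+\pi d)$, which proves (d). ∎

*Proof of Corollary 2.* Each $F_\ell$ has rank at most $n\le m/2$. With $N=\lceil\log(1/\rho)\rceil$, inequality (3) gives $\tau_\ell\ge c\lambda_N(F_\ell)$. Since $P_\ell\succeq m^{-1}(I+F_\ell/\tau_\ell)^{-1}$, we get
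$$J_\ell P_\ell J_\ell^\top\succeq(c/m)\,J_\ell^\circ J_\ell^{\circ\top}.$$
Corollary 1 now gives $K_S\succeq c\rho\,J^\circ J^{\circ\top}$. Also $\operatorname{tr}K_S=\gamma\operatorname{tr}(JJ^\top)$. Apply Lemma 1 to both kernels. ∎

### B.7 Calculations for Section 4

Write $\rho=n/d$, and recall that $e^{-d/16}\le6\rho$.

**Equation (4).** Here $\kappa=1$. Inequality (7) with $x=z$ gives $\Pr(Z\le z)\le2e(z/\Lambda)^{r/2}$. Hence $q(\rho)\ge c_r\Lambda\rho^{2/r}$.

For the reverse bound, take $x=\max(1,C_r\Lambda\rho^{2/r})$. If $x<\Lambda$, the right side of (8) is at least $\rho$ for large enough $C_r$, so $q(\rho)\le4(rx+n)$. If $x\ge\Lambda$, the same bound follows from Markov's inequality, which gives $q(\rho)\le2\operatorname{tr}F$. This proves (4).

**Equation (5).** Here $\kappa\le2^\alpha$. Put $\nu=\log(d/n)\le n$. It suffices to show that $q(\rho)+n^{1-\alpha}\asymp\nu^{1-\alpha}$, with constants depending on $\alpha$.

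For an integer $1\le N\le n$, take $x=N^{-\alpha}$. Inequality (7) gives
$$\Pr(Z\le N^{1-\alpha}/8)\le2e^{N/8}2^{-N/2}\le2e^{-N/5}.$$
If $\lceil C\nu\rceil\le n$, this choice of $N$ gives $q(\rho)\ge c_\alpha\nu^{1-\alpha}$. Otherwise $n^{1-\alpha}\ge c_\alpha\nu^{1-\alpha}$ already.

For the upper bound, we have $\sum_i\min(\lambda_i,x)\le C_\alpha N^{1-\alpha}$. Since $N!\ge(N/e)^N$, the right side of (8) is at least $e^{-C_\alpha N}-6\rho$. When $\nu$ exceeds a constant depending on $\alpha$, take $N=\lceil c_\alpha\nu\rceil$ to obtain $q(\rho)\le C_\alpha\nu^{1-\alpha}$. For smaller $\nu$, use $q(\rho)\le2\operatorname{tr}F$. Finally, $n^{1-\alpha}\le\nu^{1-\alpha}$. This proves (5). ∎
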